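# Distribution-free testing of matrix rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Krauthgamer and Sasson proved that a random $O(d/\epsilon)\times O(d/\epsilon)$ submatrix distinguishes matrices of rank at most $d$ from those that are $\epsilon$-far from such a rank. Their theorem and its later improvements give all entries equal weight. We allow the weights to be an arbitrary unknown distribution, which the algorithm can only sample.

Over every field, we give a one-sided tester for this problem that uses $O(d^2/\epsilon)$ samples and queries and only five rounds of queries. We also determine the optimal dependence on $\epsilon$ for every number of rounds. For each fixed $d\ge5$, the complexity is $\Theta(\epsilon^{-2})$ with one or two rounds, $\Theta(\epsilon^{-3/2})$ with three, $\Theta(\epsilon^{-6/5})$ with four, and $\Theta(\epsilon^{-1})$ with five or more. The lower bounds allow two-sided error.

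## 1 Introduction

A matrix of low rank is the simplest model of data with few degrees of freedom. Whether the model is adequate depends on which entries matter. In a table of users and items, for example, the pairs that are actually requested may form a tiny and irregular part of the table. A low-rank matrix can be right on almost the whole table and wrong on all these pairs.

**Property testing.** Krauthgamer and Sasson [KS03, Theorem 2.3] showed that $O(d^2/\epsilon^2)$ queries suffice to tell whether a matrix has rank at most $d$ or differs from every such matrix in an $\epsilon$-fraction of its entries. We study the *distribution-free* form of this problem. The fraction is now measured by an unknown distribution $\mu$ on positions, and the tester receives samples from $\mu$. No independence is assumed between the row and the column of a sample. The original problem is the case of uniform $\mu$.

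We count both the entries read and the *rounds*, that is, the batches of simultaneous queries.

### 1.1 Our results

Define exponents $\alpha_k$ as follows.

| Rounds $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\alpha_k$ | $2$ | $2$ | $3/2$ | $6/5$ | $1$ |

**Algorithms.** Section 2 proves the following strengthening of the theorem of [KS03].

- For every field and all $d,k\ge1$, rank at most $d$ has a $k$-round distribution-free tester with one-sided error and complexity $O(d^2/\epsilon^{\alpha_k})$. The implied constant is absolute.

**Lower bounds.** Section 3 shows that every exponent is optimal.

- For every field and every fixed $d\ge5$, each $k$-round distribution-free tester has complexity $\Omega(1/\epsilon^{\alpha_k})$. This holds even for $0/1$ matrices and two-sided error.

Thus five rounds are necessary and sufficient for a linear dependence on $1/\epsilon$. The four-round lower bound is false for $d\le4$. The constants in the lower bounds depend on $d$, and we do not determine the optimal joint dependence on $d$ and $\epsilon$.

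### 1.2 Related work

For uniform $\mu$, Li, Wang and Woodruff [LWW14] gave an adaptive tester with $O(d^2/\epsilon)$ queries. It enlarges a nonsingular submatrix by one row and column at a time. That procedure adapts readily to arbitrary $\mu$, but its number of rounds grows with $d$. Our one-round bound is likewise a direct extension of [KS03]. Our main contributions are the testers with three, four and five rounds, and the lower bounds.

Balcan, Li, Woodruff and Zhang [BLWZ19] obtained a non-adaptive tester with $\tilde O(d^2/\epsilon)$ queries for uniform $\mu$. Our lower bound shows that no such guarantee holds for arbitrary $\mu$, even with four rounds.

Distribution-free testing was defined in [GGR98] and developed in [HK07]. Gishboliner and Shapira [GS19] treat graphs with an unknown distribution on vertices, which gives product weights on the entries. Canonne and Gur [CG18] proved hierarchy theorems for the number of rounds in property testing.

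We borrow several ideas. Our interpolants are the usual skeleton approximations [GTZ97]. Solving a problem on a sample and then collecting the violators is Clarkson's method [Cla95], and Lemma 1.1 is a form of the sampling lemma of [GW01]. Lemma 1.2 counts the entries of a rank profile matrix [DPS17]. The covering step in Lemma 1.3 is essentially Lemma 7 of Parnas [Par26]. The four-round tester uses rectangles of several shapes, as in [LWW14, BLWZ19], and filters its samples in the manner of randomized parallel selection [Rei85].

### 1.3 Preliminaries

Let $A\in F^{m\times n}$, let $\mu$ be a distribution on $[m]\times[n]$, and let $d\ge1$ and $0<\epsilon\le1$. For a matrix $L$, put $\operatorname{err}(L)=\{(i,j):L_{ij}\ne A_{ij}\}$.

**Definition 1 (Distance).** *The matrix $A$ is $\epsilon$-far from rank $d$ if $\mu(\operatorname{err}(L))\ge\epsilon$ for every $L$ of rank at most $d$.*

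**Definition 2 (Tester).** *A $k$-round distribution-free tester receives independent positions from $\mu$, called draws, with the values of $A$ at these positions. It then makes $k$ batches of queries, each depending on everything seen before it. For every $\mu$, it must accept matrices of rank at most $d$ and reject $\epsilon$-far matrices, each with probability at least $2/3$. Its complexity is the number of draws plus the number of queries. It is one-sided if it never rejects a matrix of rank at most $d$.*

A *line* is a row or a column. For ordered lists $R,C$ of rows and columns, possibly with repetitions, $A(R,C)$ is the corresponding submatrix. A list of positions stands for its rows in the first argument and for its columns in the second. To *read $(i,j)$ against* a collection of lines is to query row $i$ at each of its columns and column $j$ at each of its rows.

The *core* of $A(R,C)$ consists of the rows $I$ not spanned by earlier rows of this submatrix, and the columns $J$ not spanned by earlier columns. The matrix $A(I,J)$ is nonsingular. The *interpolant* is the $m\times n$ matrix
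$$L=A([m],J)\,A(I,J)^{-1}A(I,[n]),$$
with $L=0$ for an empty core. Reading a position against the core reveals the value of $L$ there. We use three elementary facts.

- **(F1)** $L$ has the rank of $A(R,C)$, and equals $A$ on every line of the core.
- **(F2)** If $(i,j)\in\operatorname{err}(L)$, then appending both row $i$ and column $j$ raises the rank of $A(R,C)$. This is the Schur complement formula.
- **(F3)** If $R$ is a prefix of $R'$ and $C\subseteq C'$, then every core row of $A(R,C)$ is a core row of $A(R',C')$. The transposed statement also holds.

Throughout, $c$ is a sufficiently large absolute constant, and
$$\gamma=\epsilon/14,\qquad s=\lceil cd/\gamma\rceil .$$

### 1.4 Three technical lemmas

The order of the lines in a submatrix plays no role in these lemmas.

**Lemma 1.1.** *Fix lists $R,C$ and a set $E$ of positions. Take $t$ draws, and form $S$ by appending to $A(R,C)$ the rows and columns of those that lie in $E$. Let $E^+$ consist of the positions in $E$ whose row and column together raise the rank of $S$. Then*
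$$\mathbb E\big[\mathbf 1_{\operatorname{rank}S\le d}\;\mu(E^+)\big]\le 6d/t.$$

*Proof.* Build the matrix from $t+1$ draws. Call a draw critical if deleting it lowers the rank and leaves rank at most $d$. The expectation equals the probability that the last draw is critical.

If any draw is critical, the full matrix has rank at most $d+2$. Every critical draw contributes a line to a fixed nonsingular submatrix of maximum size. Hence at most $2(d+2)\le6d$ draws are critical, and symmetry gives the bound. $\square$

We also need to control entries whose row and column come from different draws. Let $\rho,\kappa$ be the row and column marginals of the restriction of $\mu$ to $E$, without normalization. We say that $L$ *matches $A$ along $E$* if there are sets $X$ of rows and $Y$ of columns with
$$\rho(X)\le\gamma,\qquad \kappa(Y)\le\gamma,\qquad (\rho\times\kappa)\big(\operatorname{err}(L)\cap(X^c\times Y^c)\big)\le\frac{\gamma^2}{4d}.$$

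A *probe* of $E$ uses $s$ row draws, $s$ column draws, and two independent uniform integers $a,b\in\{0,\dots,s\}$. A row draw contributes its row if it lies in $E$, and a column draw contributes its column if it lies in $E$. The lines contributed by the first $a$ row draws and the first $b$ column draws are *active*. When a submatrix includes a probe, we read the entire submatrix, but omit the inactive lines when forming its core and interpolant.

**Lemma 1.2.** *Fix $R,C,E$, and append a probe of $E$ to $A(R,C)$. The probability that the resulting submatrix has rank at most $d$ while its interpolant $L$ fails to match $A$ along $E$ is at most $18/c$.*

*Proof.* Let $\mathcal E$ be the event that the rank is at most $d$. Omit the inactive lines. Let $X$ be the set of rows that raise the rank of the remaining matrix when appended alone, and define $Y$ likewise for columns. Put $W=\operatorname{err}(L)\cap(X^c\times Y^c)$.

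Generate the probe by taking $s+1$ draws of each kind and deleting row draw $a+1$ and column draw $b+1$. The deleted draws are independent of each other and of the probe. Let $r(x,y)$ be the rank obtained by appending the first $x$ row draws and $y$ column draws of these longer sequences to $A(R,C)$. Here a draw outside $E$ counts as a zero line. On $\mathcal E$ we have $r(s+1,s+1)\le d+2\le3d$. Fix sequences satisfying this inequality; $a$ and $b$ are still uniform.

If the deleted row draw lies in $E$ and its row lies in $X$, then $r(a+1,b)>r(a,b)$. For each $b$, at most $3d$ values of $a$ satisfy this. Thus $\mathbb E[\mathbf 1_{\mathcal E}\rho(X)]\le3d/s$, and the same bound holds for $\kappa(Y)$.

If both deleted draws lie in $E$ and their lines meet in $W$, then (F2) gives
$$r(a,b)=r(a+1,b)=r(a,b+1)<r(a+1,b+1).$$
So column draw $b+1$ is the first at which row $a+1$ ceases to be spanned by its predecessors. Each $a$ has at most one such $b$. Each $a$ that has one gives a row not spanned by its predecessors in the full matrix. There are therefore at most $3d$ such pairs, and $\mathbb E[\mathbf 1_{\mathcal E}(\rho\times\kappa)(W)]\le3d/s^2$.

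By Markov's inequality, the failure probability is at most $6d/(s\gamma)+12d^2/(s\gamma)^2\le18/c$. $\square$

**Lemma 1.3.** *Suppose that $L,L'$ have rank at most $d$ and both match $A$ along $E$. Then $L=L'$ everywhere outside a set of lines, and the positions of $E$ on these lines have total mass at most $6\gamma$.*

*Proof.* Remove the exceptional lines of both matrices, at a cost of at most $4\gamma$. What remains of $L-L'$ has rank at most $2d$, and its support has product measure at most $\gamma^2/(2d)$.

Next remove the rows whose support has $\kappa$-measure greater than $\gamma/(2d)$. These have $\rho$-measure at most $\gamma$. The remaining rows are spanned by at most $2d$ of their number, so their supports have a union of $\kappa$-measure at most $\gamma$. Removing these columns leaves the zero matrix. $\square$

## 2 Testing rank under an unknown distribution

Our testers build an interpolant, collect draws at which it errs, and build another from them. The difficulty is that the new interpolant may err where the old one was right, so this process need not converge in a bounded number of steps. We show that it can nevertheless be stopped at the third interpolant. If no large rank has appeared by then, pieces of the interpolants can be assembled into a matrix of rank at most $d$ that is close to $A$.

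Two conventions apply throughout the section.

First, a tester rejects exactly when it has read a whole submatrix of rank greater than $d$. It suffices to check the submatrices named in the proofs. All the testers are therefore one-sided.

Second, several lists are formed by keeping the draws that lie in a previously determined set. Expected masses of such sets, and expected lengths of such lists, count as zero the runs that have already rejected. The tester halts and accepts if a list exceeds $c$ times the bound on its expected length. This makes the complexity bounds worst-case and lowers the rejection probability by $O(1/c)$. We ignore these cutoffs in the remaining analysis.

### 2.1 One, three and five rounds

**Theorem 2.1.** *Over every field, rank at most $d$ has one-sided distribution-free testers of complexity $O(d^2/\epsilon)$ with five rounds, $O(d^2/\epsilon^{3/2})$ with three rounds, and $O(d^2/\epsilon^2)$ with one round.*

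*Proof.* Let $t=\lceil d/\sqrt\epsilon\rceil$. Take two lists $G,G'$ of $t$ draws each. Also take a *pool* consisting of a list $T$ of $s$ draws and the draws for two probes. The five rounds are these.

1. Read $A(G,G)$. Let $L_0$ be its interpolant and $E_0=\operatorname{err}(L_0)$.
2. Read the pool against the core of $L_0$. This identifies the pool draws in $E_0$ and yields two probes of $E_0$.
3. Read the submatrix formed by $G'$ and the first probe. Let $L_1$ be its interpolant and $E_1=\operatorname{err}(L_1)$.
4. Read $T$ against the core of $L_1$, and so determine $T\cap E_1$.
5. Read the submatrix formed by $G$, followed by $T\cap E_1$ and the second probe. Let $L_2$ be its interpolant.

**Complexity.** By Lemma 1.1 and (F2), both $E_0$ and $E_1$ have expected mass at most $6d/t$. The filtered lists thus have expected length $O(sd/t)=O(t)$. The total cost is $O(t^2+sd)=O(d^2/\epsilon)$.

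For three rounds, merge steps 1 and 2 by reading the pool against all of $G$. Merge steps 3 and 4 by reading $T$ against all lines of the submatrix in step 3. The cost is $O(st)=O(d^2/\epsilon^{3/2})$. For one round, read the $O(d/\epsilon)\times O(d/\epsilon)$ submatrix formed by all the draws.

**Soundness.** Apply Lemma 1.2 to each probe and Lemma 1.1 to $T$, conditioning on the other ingredients of the submatrix concerned. Except with probability $O(1/c)$, either the tester rejects or all the following hold:

- the three interpolants have rank at most $d$;
- $L_1$ and $L_2$ match $A$ along $E_0$;
- $\mu(E_1\cap\operatorname{err}(L_2))\le\gamma$.

We show that these statements are impossible when $A$ is $\epsilon$-far. Let $X,Y$ be the rows and columns that Lemma 1.3 gives for $L_1,L_2$ and $E_0$. Let $(I_0,J_0)$ be the core of $L_0$. By (F3), it is contained in the core of $L_2$.

For $i\in X$, take the combination of rows $I_0$ of $A$ that agrees with row $i$ on $J_0$. Let $P$ be the row operation that replaces each such row by its combination and leaves the other rows alone. Define the column operation $Q$ for $Y$ symmetrically, and put
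$$M=PL_2Q.$$
Then $\operatorname{rank}M\le d$. By (F1), on every replaced line $M$ equals $PAQ$, which equals $L_0$ there. The errors of $M$ on these lines therefore lie in $E_0$, and have mass at most $6\gamma$.

At all other positions $M=L_2=L_1$, so the errors there lie in $E_1\cap\operatorname{err}(L_2)$. Hence $\mu(\operatorname{err}(M))\le7\gamma<\epsilon$. $\square$

### 2.2 Four rounds

Merging steps 3 and 4 above is expensive because the probe of $E_0$ must be read against all of $T$. The next tester reads it against only a small part of $T$. For the rest of $T$ it uses a much shorter probe of a different set.

**Theorem 2.2.** *Over every field, rank at most $d$ has a one-sided distribution-free tester with four rounds and complexity $O(d^2/\epsilon^{6/5})$.*

*Proof.* Let $g=\lceil\epsilon^{-1/5}\rceil$ and $t_h=dg^h$, so that $s=O(t_5)$. Take the following independent lists of draws:

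- $G_3$ of length $t_3$, with prefixes $G_1,G_2$ of lengths $t_1,t_2$;
- $H_4$ of length $t_4$, with prefixes $H_1,H_2$ of lengths $t_1,t_2$;
- $G'$ of length $t_2$;
- a pool consisting of a list $T$ of length $s$ and the draws for four probes.

Let $D$ be the concatenation of $G_3$ and $H_4$. We first define the sets used by the tester, then schedule its queries, and finally prove soundness.

**Plain lines.** For a list $K$ of positions, call row $i$ *$K$-plain* if $A(i,K)$ is in the row space of $A(G_1,K)$. Call column $j$ $K$-plain if $A(K,j)$ is in the column space of $A(K,G_1)$.

Let $N(K)$ consist of the positions $(i,j)$ that satisfy the following condition or its transpose:

> Row $i$ is $K$-plain, and, on the rows of $G_1$ together with $i$, column $j$ is not spanned by the columns of $K$.

As $K$ grows, the set of plain lines and the set $N(K)$ can only shrink. Given $A(G_1,K)$ and $A(K,G_1)$, we can decide whether a draw lies in $N(K)$ by reading it against $G_1\cup K$.

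Starting from an empty $K$, scan $H_4$ and append each draw that lies in the current $N(K)$. Stop if $|K|$ reaches $4d+1$. Let $K_h$ be the list after $t_h$ draws, for $h=1,2,4$.

**Lemma 2.3.** *If $|K|$ reaches $4d+1$, then $A(G_1\cup K,G_1\cup K)$ has rank greater than $d$. Moreover,*
$$\mathbb E\big[\mathbf 1_{|K_h|\le4d}\;\mu(N(K_h))\big]\le5g^{-h}.$$

*Proof.* By symmetry, assume that at least $2d+1$ appended draws satisfy the displayed condition as written. Each of them either raises the rank of $A(G_1,K)$ or causes its own row to stop being plain.

If the former happens $d+1$ times, we are done. Otherwise the latter happens for at least $d+1$ rows, and we claim these are independent in $A(K,K)$. Given a dependence, take the earliest row with nonzero coefficient and restrict to the list just after it was appended. All later rows are plain for that list. The dependence would make this row plain too, a contradiction.

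For the second assertion, each step of the scan appends a draw with probability $\mu(N(K))$, and this probability never increases. The expected number of appended draws is thus at least $t_h$ times the stated expectation. It is also at most $4d+1\le5d$. $\square$

**The sets used by the tester.** Let $L_0$ be the interpolant of $A(G_3,G_3)$ and $E_0=\operatorname{err}(L_0)$. Choose a list $B\subseteq D$ whose lines include the cores of
$$A(G_3,G_3),\qquad A(G_2,D),\qquad A(D,G_2).$$
These three matrices will be read in the first round, so unless the tester rejects we can take $|B|\le6d$.

Put $K^*=B\cup K_4$ and $N=N(K_4)$. Let $U$ be the set of positions having a line that is not $B$-plain. Define $U^*\supseteq U$ in the same way using $K^*$.

Let $L_1$ be the interpolant formed by $G'$ followed by a probe of $E_0$. Let $L_1'$ be the interpolant formed by $G'$ followed by a probe of $N$. Finally, put
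$$E^*=\big(U\cap\operatorname{err}(L_1)\big)\ \cup\ (U^*\setminus U)\ \cup\ \operatorname{err}(L_1').$$

**Lemma 2.4.** *The expected masses of $U$, $E^*$ and $E_0$ are $O(g^{-1})$, $O(g^{-2})$ and $O(g^{-3})$, respectively.*

*Proof.* Lemma 1.1 applied to $G_3$ gives the bound for $E_0$. Applied to $G'$, it bounds the expected masses of $\operatorname{err}(L_1)$ and $\operatorname{err}(L_1')$ by $6g^{-2}$.

A position in $U$ raises the rank of $A(G_1,D)$ or of $A(D,G_1)$. The bound for $U$ follows from Lemma 1.1 applied to $G_1$, with the rest of $D$ fixed.

Suppose that row $i$ is $B$-plain and that $A(i,D)$ is in the row space of $A(G_2,D)$. Subtract a combination of rows of $G_1$ that agrees with it on $B$. The difference is in the row space of $A(G_2,D)$ and vanishes on a column basis, so it is zero. Since $K^*\subseteq D$, row $i$ is $K^*$-plain. The same holds for columns. Hence each position in $U^*\setminus U$ raises the rank of $A(G_2,D)$ or of $A(D,G_2)$, and Lemma 1.1 applied to $G_2$ finishes the proof. $\square$

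**The four rounds.** The list lengths below follow from Lemmas 2.3 and 2.4 and our convention on cutoffs.

1. Read $A(G_3,G_3)$. Read $H_4$ against $G_2\cup H_2$, and the pool against $G_1\cup H_1$.

   This determines $B$, $K_1$ and $K_2$. It identifies the list $H^*$ of draws after $H_2$ in $H_4$ that lie in $N(K_2)$, of length $O(t_2)$. It also identifies the list $V$ of pool draws in $N(K_1)$, of length $O(t_4)$.

2. Read the pool against $B$. Read $V\cup H^*\cup G'$ against $K_2\cup H^*\cup G'$.

   The rest of the scan can append only draws of $H^*$, so $K_4$ is now known. Since $N\subseteq N(K_1)$, we know the pool draws in $N$, as well as those in $E_0$ and in $U$. There are $O(t_1)$, $O(t_2)$ and $O(t_4)$ of them, respectively.

   We also know which core lines of $L_1'$ come from $G'$. Indeed, $G'$ comes first in that submatrix, and it has been read against itself and against the probe of $N$. Unless the tester rejects, there are at most $2d$ such lines.

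3. Read the submatrices defining $L_1$ and $L_1'$. Read $T\cap U$ against all lines of the former. Read all of $T$ against $K_4$, the probe of $N$ used for $L_1'$, and the core lines of $L_1'$ that come from $G'$.

   This reveals $L_1$ on $T\cap U$. It also reveals $L_1'$ and membership in $U^*$ on all of $T$. So we know $T\cap E^*$, which has length $O(t_3)$.

4. Read the submatrix formed by $G_3$, followed by $K^*$, $T\cap E^*$, a second probe of $E_0$ and a second probe of $N$. Let $L_2$ be its interpolant.

The total cost is $O(t_3^2+t_2t_4+t_1t_5)=O(d^2g^6)$, as required.

**Soundness.** Apply Lemma 1.2 to the four probes, Lemma 1.1 to $T$, and then Lemma 1.3. Except with probability $O(1/c)$, either the tester rejects, or $\operatorname{rank}L_2\le d$ and the following hold:

- $L_2=L_1$ outside rows $X$ and columns $Y$, on which $E_0$ has mass at most $6\gamma$;
- $L_2=L_1'$ outside rows $X'$ and columns $Y'$, on which $N$ has mass at most $6\gamma$;
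- $\mu(E^*\cap\operatorname{err}(L_2))\le\gamma$.

Assume the second alternative. Let $(I_0,J_0)$ be the core of $L_0$, and let $I_1$ be the core rows of $A(G_1,K^*)$. By (F3), the rows in $I_0\cup I_1$ are core rows of $L_2$. They are also rows of $B$, since (F3) places $I_1$ among the core rows of $A(G_2,D)$.

Define a row operation $P$ with two kinds of replacement.

- A row in $X$ is replaced by the combination of $I_0$ that agrees with it, in $A$, on $J_0$.
- A $K^*$-plain row in $X'\setminus X$ is replaced by the combination of $I_1$ that agrees with it, in $A$, on the columns of $K^*$.

Define $Q$ symmetrically and set $M=PL_2Q$. Again $\operatorname{rank}M\le d$, and $M=PAQ$ on every replaced line. There are three cases for a position $(i,j)$.

*Case 1: $i\in X$ or $j\in Y$.* Say $i\in X$. Neither kind of column replacement changes $A$ on the rows $I_0$, so $M_{ij}=(L_0)_{ij}$. Errors in this case lie in $E_0$ and have mass at most $6\gamma$.

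*Case 2: Case 1 fails, but one of the two lines is replaced.* Say this is row $i$. Column $j$ is either unchanged or replaced in the second way, and neither changes $A$ on the rows of $K^*$. Hence $M_{ij}=(PA)_{ij}$.

Row $i$ is $K_4$-plain. If $(i,j)\notin N$, then column $j$ is spanned by the columns of $K_4$ on the rows of $G_1$ and $i$. The relation expressing row $i$ through $I_1$ therefore extends to column $j$, giving $M_{ij}=A_{ij}$. Errors in this case lie in $N$, on the lines $X',Y'$, and have mass at most $6\gamma$.

*Case 3: neither line is replaced.* Here $M_{ij}=(L_2)_{ij}=(L_1)_{ij}$. An error inside $U^*$ thus belongs to $E^*$. Outside $U^*$, both lines are $K^*$-plain. As they were not replaced, $i\notin X'$ and $j\notin Y'$. Then $M_{ij}=(L_1')_{ij}$, so an error again belongs to $E^*$. All errors in this case lie in $E^*\cap\operatorname{err}(L_2)$.

In total $\mu(\operatorname{err}(M))\le13\gamma<\epsilon$. An $\epsilon$-far matrix is therefore rejected with probability $1-O(1/c)\ge2/3$. This proves Theorem 2.2. $\square$

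## 3 Lower bounds

In the hard instances, the evidence of large rank appears only where the row of one rare draw meets the column of another. Recognizing these draws requires first finding draws of a second rare type. Both rare types are hidden among decoys, and one construction covers all numbers of rounds by varying the decoy weights.

**Theorem 3.1.** *Fix a field and $d\ge5$. For every $k\ge1$ and all sufficiently small $\epsilon$, a $k$-round distribution-free tester for rank at most $d$ needs complexity $\Omega(1/\epsilon^{\alpha_k})$ on sufficiently large $0/1$ matrices, even with two-sided error.*

*Proof.* Let $\eta=(d+2)^2\epsilon$, and choose decoy weights by
$$(w,z)=\begin{cases}(\eta^{1/2},\eta)&k=3,\\ (\eta^{1/5},\eta^{2/5})&k=4,\\ (\eta,\eta)&\text{otherwise.}\end{cases}$$
There are five *types*. Types $2,3,4,5$ have probabilities $z,\eta,w,\eta$, respectively. Type $1$ has the remaining probability, which is at least $1/2$ for small $\epsilon$. Let
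$$\Phi=\begin{pmatrix}0&0&0&0&0\\0&0&1&0&1\\0&1&0&0&1\\0&0&0&1&0\\0&1&1&0&1\end{pmatrix}.$$

**The instances.** Take $\ell$ rows and $\ell$ columns of each type, with $\ell$ large, and fill the block of types $(\sigma,\tau)$ with $\Phi(\sigma,\tau)$. Add at least $\ell^2$ zero rows and as many zero columns, called padding.

In a *yes* instance, a draw chooses a type $\tau$ and then a uniform position of block $(\tau,\tau)$.

In a *no* instance, we change the diagonal of block $(5,5)$ to zero. A draw of type $5$ is now a uniform off-diagonal position of that block. A draw of type $3$ is a uniform diagonal position of that same block. The other types are drawn as before.

In both cases, we then complement each column independently with probability $1/2$, exchanging its zeros and ones. Finally, we apply independent uniform permutations to the rows and columns, transporting $\mu$ with them.

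A yes instance has rank at most $\operatorname{rank}\Phi+1\le5$. In a no instance, consider a random principal $(d+2)\times(d+2)$ submatrix of block $(5,5)$. It is a nonsingular diagonal matrix plus a matrix of rank at most one, so its rank exceeds $d$. Every $L$ of rank at most $d$ must err on it. Each of its entries lies in $\operatorname{err}(L)$ with probability at most $\mu(\operatorname{err}(L))/\eta$. A union bound gives $\mu(\operatorname{err}(L))\ge\eta/(d+2)^2=\epsilon$.

**What the tester sees.** Fix the coins of a tester with at most $q$ draws and $q$ queries. We may assume $q\le\epsilon^{-2}$. Up to a statistical error tending to zero with $\ell$, we may also assume that:

- distinct draws have distinct rows and distinct columns;
- the row of one draw and the column of another never meet on the modified diagonal;
- every queried line that belongs to no draw is padding.

For the last assertion, run the tester while answering as if it were true. The at most $2q$ unsampled lines it touches are then chosen independently of the placement of the unsampled lines. Each is padding with probability $1-O(1/\ell)$.

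Let $\tau_u$ be the type of draw $u$. Let $\omega$ record the names of the sampled lines, the values supplied with the draws, and the complementation bits of the other columns. By the random permutations and complementations, $\omega$ is independent of the types and has the same distribution in both cases.

Call a query at the row of draw $u$ and the column of a different draw $v$ a *comparison*. Before complementation its value is $\Phi(\tau_u,\tau_v)$, with one exception: in a no instance, the pair of types $(3,3)$ gives $1$. The complementation bit of draw $v$ is determined by $\omega$ and $\Phi(\tau_v,\tau_v)$. These bits and $\omega$ determine the answers to all other queries.

The two cases can therefore be coupled to look identical unless some draw has type $3$. This gives $q=\Omega(1/\eta)$ for every $k$. From now on let $k\le4$.

**A common simulation.** Define maps on the types by listing their values at $1,\dots,5$:
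$$f_1=(1,1,1,4,4),\qquad f_2=(1,1,1,4,5),\qquad f_3=(1,2,2,4,5).$$
Let $f_0$ be constant. Each $f_r(\tau)$ with $r\ge1$ determines both $f_{r-1}(\tau)$ and $\Phi(\tau,\tau)$.

Simulate the tester using the comparison value $\Phi(f_r(\tau_u),f_r(\tau_v))$ in each round $r<k$, and $\Phi(\tau_u,\tau_v)$ in round $k$. This simulation is the same for yes and no instances. Its queries in round $r$ depend only on $\omega$ and the values $f_{r-1}(\tau_u)$. Conditioned on these, the types remain independent.

For $r=2,3$, the conditional probabilities of types $2$ and $3$ are at most $2z$ and $2\eta$. For $r=2$, that of type $5$ is at most $\eta/w$. For $r=4$, that of type $3$ is at most $\eta/z$. Since $\eta\le z\le w$, we obtain the following bounds on the probability that a simulated comparison differs from its true value, in either case.

| Round | Unordered type pairs that can differ | Probability |
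|---|---|---|
| $1<k$ | $23,\ 25,\ 33,\ 35,\ 45$ | $O(\eta w)$ |
| $2<k$ | $23,\ 25,\ 33,\ 35$ | $O(\eta z/w)$ |
| $3<k$ | $23,\ 33$ | $O(\eta z)$ |
| last, for $k\le3$ | $33$ | $O(\eta^2)$ |
| last, for $k=4$ | $33$ | $O(\eta^2/z^2)$ |

With our choices of $w$ and $z$, every applicable bound is $O(\eta^{\alpha_k})$. A real run follows the simulation until the first differing answer. Hence the acceptance probabilities on yes and no instances differ by at most $O(q\eta^{\alpha_k})+o(1)$, also after averaging over the tester's coins. A correct tester needs a difference of at least $1/3$, so $q=\Omega(\eta^{-\alpha_k})$. $\square$

**Remark.** The condition $d\ge5$ is necessary for the four-round bound. On an $\epsilon$-far matrix, every interpolant of rank at most $d$ errs on mass at least $\epsilon$. For fixed $d$, the values of $O(1/\epsilon)$ draws therefore supply a nonzero entry with high probability. By (F2), each further round on $O(1/\epsilon)$ fresh draws enlarges the nonsingular submatrix, as in [LWW14]. Thus $d$ rounds suffice for complexity $O(1/\epsilon)$.

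## References

[BLWZ19] M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. In *30th ACM-SIAM Symposium on Discrete Algorithms*, 2019. arXiv:1810.08171.

[CG18] C. L. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 27, 2018. arXiv:1702.05678.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[DPS17] J.-G. Dumas, C. Pernet, and Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. *J. Symbolic Comput.*, 83, 2017.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.

[GS19] L. Gishboliner and A. Shapira. Testing graphs against an unknown distribution. In *51st ACM Symposium on Theory of Computing*, 2019. arXiv:1905.09903.

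[GTZ97] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261, 1997.

[GW01] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

[HK07] S. Halevy and E. Kushilevitz. Distribution-free property-testing. *SIAM J. Comput.*, 37(4), 2007.

[KS03] R. Krauthgamer and O. Sasson. Property testing of data dimensionality. In *14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[LWW14] Y. Li, Z. Wang, and D. P. Woodruff. Improved testing of low rank matrices. In *20th ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2014.

[Par26] M. Parnas. Testing the binary rank with polynomial query complexity. arXiv:2609.10496, 2026.

[Rei85] R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM J. Comput.*, 14(2), 1985.
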